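# MINIMAX REGRET FOR ADMISSION CONTROL IN TWO-SIDED QUEUEING SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that pairs customers with servers must often decide whom to admit before it knows how arrivals and abandonments respond to congestion. For a two-sided queue with monotone state-dependent rates, the UCRL-TSAC algorithm has regret $\tilde O(\kappa^3S^{1.5}\sqrt T+\kappa^{2.5}S^{1.5}\sqrt{NT})$. Here $S$ is the number of states, $N$ the number of types, $T$ the number of steps, and $\kappa$ the ratio of the rate bounds. We determine the minimax expected regret of this problem up to a universal constant. When rates are bounded below by one, it is $\Theta(\min\{T,S\sqrt T\})$. The upper bound holds at every horizon, contains no logarithms or lower-order terms, and depends on neither $N$ nor $\kappa$. It is attained by a polynomial-time algorithm that pools states into adaptively chosen blocks.

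## 1 INTRODUCTION

In ride-hailing systems and online marketplaces, either side of the market may have to wait for the other. The operator chooses which arrivals to admit, while the rates that determine the best choice are usually unknown and change with the queue length. This is an average-reward reinforcement learning problem on a birth-death process.

General-purpose algorithms make little use of this structure. The guarantee of UCRL2 (Auer et al., 2008) involves the diameter, which can be exponential in $S$. Boone & Zhang (2024) and Zamir et al. (2026a) obtain the leading term $\tilde O(\sqrt{\mathrm{sp}(h)SAT})$, where $A$ is the number of actions and $\mathrm{sp}(h)$ is the span of the optimal bias. The latter paper also gives a variance-dependent bound. In a critically loaded queue, both the span and the one-step variance of the bias can be of order $S^2$, so these results give $S^{1.5}\sqrt{AT}$.

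Better guarantees exist for narrower queueing models. Cohen et al. (2024) and Weber et al. (2024) study admission to one-sided queues with constant arrival rates, and Anselmi et al. (2022) study service rate control. Chen et al. (2026) allow state-dependent demand in a pricing problem, given known service rates and a known stability margin.

The closest work is *Reinforcement Learning for Admission Control in Two-Sided Queueing Systems*, cited here as [TSAC]. It introduces the model that we study, in which all rates are unknown and rewards vary arbitrarily with the state. Its main result, Proposition 5, is the bound quoted in the abstract. It gives no regret lower bound, and it identifies the factor $\kappa^3$ as the main obstacle to scaling.

### 1.1 CONTRIBUTIONS

Let $q^{\min}$ be the lower rate bound and put $\omega=1+1/q^{\min}$. Under the hypotheses of [TSAC], we give an algorithm with regret $O(\omega\min\{T,S\sqrt T\})$. This gains a factor $\sqrt S$ and removes $\kappa$, $N$, the logarithms and the additive terms. We prove a matching lower bound for all $S\ge4$ and all $T$.

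The main new fact is that the optimal relative bias changes by only $O(\omega)$ between neighboring states. A large relative bias therefore forces the same optimal action on a long interval. Such an interval can be evaluated with one confidence bound, so the errors of its states cancel instead of adding up.

Several ingredients are borrowed. Our intervals resemble options (Sutton et al., 1999) and are refined as in adaptive discretization (Sinclair et al., 2019). We reject value functions through summed Bellman residuals (Jiang et al., 2017), using fresh data in stages of growing length (Zhang et al., 2020). Avoiding logarithms by tolerating some pessimism is the idea of MOSS (Audibert & Bubeck, 2009), which Zamir et al. (2026b) extended to episodic problems.

### 1.2 PAPER STRUCTURE

Section 2 states the model and Section 3 the algorithm. Section 4 gives the bias and regret bounds, and Section 5 gives the lower bound. All proofs are in Appendices A–D.

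## 2 PROBLEM FORMULATION

The states are the integers in $[\underline s,\bar s]$, where $\underline s\le0\le\bar s$ and $S=\bar s-\underline s+1$. Positive states count waiting customers and negative states count waiting servers. In state $s$, the following events occur on independent exponential clocks.

| Event | Rate | Reward | State change | May be rejected |
|---|---|---|---|---|
| Type-$i$ customer | $\lambda_i(s)$ | $r^c_i(s)$ | $+1$ | yes |
| Type-$i$ server | $\mu_i(s)$ | $r^s_i(s)$ | $-1$ | yes |
| Customer abandonment, $s>0$ | $\gamma(s)$ | $r^a(s)$ | $-1$ | no |
| Server abandonment, $s<0$ | $\eta(s)$ | $r^a(s)$ | $+1$ | no |

A rejected arrival earns nothing and leaves the state unchanged. A holding reward accrues at rate $r^h(s)$. Rewards are known and lie in $[-1,1]$, and rates are unknown. Customers arriving at $\bar s$ and servers arriving at $\underline s$ are blocked: we assign them reward $0$, and admitting them has no effect. A *move* is an event that changes the state.

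Write $\Lambda=\sum_i\lambda_i$ and $M=\sum_i\mu_i$. Set $\gamma(s)=0$ for $s\le0$ and $\eta(s)=0$ for $s\ge0$. A known $q^{\min}>0$ bounds from below $\Lambda+\eta$ and $M+\gamma$ in all states, $\gamma$ in positive states, and $\eta$ in negative states. We need no upper bound on the rates.

**Assumption 1.** *The functions $\Lambda+\eta$ and $\eta$ are non-increasing, and $M+\gamma$ and $\gamma$ are non-decreasing.*

This is Assumption 2 of [TSAC], which is implied by the hypothesis of its main result. The model is symmetric under reflecting the states and exchanging customers with servers. We give definitions and arguments for the positive side, and use their mirror images on the negative side.

As in [TSAC], each event, rejected or not, is observed and ends one *step*. Step $t$ has state $s_t$, duration $\tau_t$ and total reward $R_t$. With $g^*$ the optimal gain, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(g^*\tau_t-R_t).$$

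Let $q=\Lambda+M+\gamma+\eta$, and let $s_*$ attain $q_*=\min_sq(s)$. We write $\mathbb E_t$ for expectation given the history before step $t$. The letter $C$ denotes a universal constant that may change from line to line.

## 3 REINFORCEMENT LEARNING ALGORITHM

The algorithm, Block-TSAC, tries a decreasing sequence of target gains, one per episode. It keeps a target until the data refute it. Data are retained across episodes.

**Blocks.** The *roots* are $\{0\}$, $[1,\bar s]$ and $[\underline s,-1]$, omitting empty intervals. An interval of $L\ge2$ states has two children, of sizes $\lceil L/2\rceil$ and $\lfloor L/2\rfloor$. The roots and their descendants are the *blocks*. A block is *long* if $L\ge2$. We write $I=[a,b]$ for a block and $L$ for its size, and "inner" means closer to $0$.

There are fewer than $S$ long blocks. Each state lies in at most two blocks with size in $[2^p,2^{p+1})$, so there are at most $2S/2^p$ such blocks. Hence

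$$\sum_IL\le CS\log(2S),\qquad \sum_IL^2\le CS^2.\tag{1}$$

**Prices.** Put $\Gamma=13\omega$. At each step, a set of *active* blocks partitions the state space. Each active $I\ne\{0\}$ has a price $x_I\in[\underline x_I,9\Gamma L]$, which estimates the value of entering $I$ from the inner side. The floor is $\underline x_I=2\Gamma L$ for long blocks and $\underline x_I=-\Gamma$ for singletons.

The outer price is $y_I=\min\{x_{I'},10\Gamma L\}$, where $I'$ is the active block containing $b+1$. If $b=\bar s$, then $y_I=0$. For $I=\{0\}$, define $y_I$ in the same way and set $x_I=-\min\{x_{I''},10\Gamma\}$, where $I''$ is the active block containing $-1$. If $\underline s=0$, set $x_{\{0\}}=0$.

To *split* a long block is to replace it by its children. The outer child, of size $L'$, gets price $9\Gamma L'$. The inner child, of size $L''$, gets price $\min\{x_I,9\Gamma L''\}$.

**Actions.** In an active long block on the positive side, all customers are admitted and all servers rejected. In an active singleton $I=\{s\}$ with $s\ge0$, a customer is admitted exactly when $r_i^c(s)+y_I>0$, and a server exactly when $r_i^s(s)-x_I>0$.

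---

**Algorithm 1** Block-TSAC

**Require:** Horizon $T$, rate bound $q^{\min}$. If $T<S^2$, simply reject all arrivals.

1. Admit all arrivals for $m=2\lceil\sqrt T\rceil$ steps. Set $\hat q=2m/\sum_{t\le m}\tau_t$.
2. Set $K=\lceil\sqrt T/S\rceil$, $\varepsilon=(2+2\hat q)/K$ and $g_k=1+2\hat q-k\varepsilon$.
3. In episode $k=0,\dots,K-1$, make the roots the active blocks, with price $9\Gamma L$ for each root other than $\{0\}$. Then repeat:
   - Run Algorithm 2 with $g=g_k$. If it fails, end the episode.
   - Take one step and record it for the active block containing $s_t$.
   - If that block raised an alarm during the step (Section 3.1), split it.
4. In episode $K$, whose target is $g_K=-1$, reject all remaining arrivals.

---

### 3.1 CONFIDENCE TESTS

A step recorded for a singleton $\{s\}$ has *score*

$$\delta_t(g,x,y)=(r^h(s)-g)\tau_t+\begin{cases}(r_i^c(s)+y)^+&\text{type-}i\text{ customer},\\(r_i^s(s)-x)^+&\text{type-}i\text{ server},\\r^a(s)-x&\text{abandonment}.\end{cases}$$

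For a long block $[a,b]$, the score is

$$\delta_t(g,x,y)=R_t-g\tau_t+y\,\mathbf 1\{\text{customer at }b\}-x\,\mathbf 1\{\text{abandonment at }a\}.$$

Scores are continuous, non-increasing in $g$ and $x$, and non-decreasing in $y$.

Every recorded step is *counted*, except for rejected arrivals in long blocks. Let $c_t$ indicate a counted step. The steps recorded for $I$, over all episodes, are cut into consecutive *stages* $j=0,1,\dots$. Stage $j$ is completed by its $n_j$-th counted step, where $n_j=2^j$. Let $K_{I,j}$ be the number of episodes contributing steps to it. For $n_j\le T$, put

$$J=11\Gamma L,\qquad \ell_{I,j}=1+\log\frac{ST}{Ln_j},\qquad \beta_{I,j}=8J\left(\sqrt{n_j\ell_{I,j}}+\ell_{I,j}\right).$$

The block *passes* at $(g,x,y)$ if it has no completed stage, or if its latest completed stage $j$ satisfies

$$\sum_{t\in\text{stage }j}\delta_t(g,x,y)\ \ge\ -\beta_{I,j}-JLK_{I,j}.\tag{2}$$

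A second test removes long blocks in which moves are too rare to support the target $g$. For an active long block, let $\Theta$ be the time and $V$ the number of counted steps accumulated in it since its activation in the current episode. It raises an *alarm* at the first instant when

$$(g-1)\Theta\ \ge\ 4V+4\log(2S).\tag{3}$$

### 3.2 FINDING AN OPTIMISTIC POLICY

Prices are lowered only as far as the tests require.

---

**Algorithm 2** Price Update

**Require:** Target $g$.

1. On each side, visit the active blocks from outermost to innermost. For each block $I$:
   - If $I$ passes at $(g,x,y_I)$ for some $x\in[\underline x_I,x_I]$, set $x_I$ to the largest such $x$.
   - Otherwise, if $I$ is long, split it and visit its outer child and then its inner child.
   - Otherwise, fail.
2. Fail if $\{0\}$ does not pass at $(g,x_{\{0\}},y_{\{0\}})$.

---

If Algorithm 2 does not fail, every active block passes at its current prices. A stage can be summarized by $O(N)$ numbers. Once the types are sorted by reward, each call takes $O(SN)$ arithmetic operations.

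## 4 REGRET BOUNDS

### 4.1 BOUNDING THE BIAS

Abandonments lead to state $0$ under every policy, so the model is unichain. Its optimality equations therefore have a solution $(g^*,h)$, and any policy attaining their maxima is gain-optimal (Puterman, 2005, Sections 8.4 and 11.5). Let $\pi^*$ be the maximizing policy that rejects in case of a tie.

Define $d(s)=h(s)-h(s-1)$ for $1\le s\le\bar s$, and $d(s)=h(s)-h(s+1)$ for $\underline s\le s\le-1$. Put $d(\bar s+1)=d(\underline s-1)=0$. For $s\ge1$, the equations read

$$g^*=r^h(s)+\sum_i\lambda_i(s)\big(r_i^c(s)+d(s+1)\big)^++\sum_i\mu_i(s)\big(r_i^s(s)-d(s)\big)^++\gamma(s)\big(r^a(s)-d(s)\big).\tag{4}$$

At $s=0$, the same equation holds with $-d(-1)$ in place of $d(s)$.

**Proposition 1.** *We have $d(1)\le3\omega$. For $1\le s\le\bar s$,*

$$d(s)\ge-3\omega,\qquad |d(s+1)-d(s)|\le11\omega.$$

In particular, $|d|\le11\omega S$, which removes $\kappa$ from the bias bound of [TSAC]. The bound on the increments is what makes pooling possible.

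### 4.2 REGRET ANALYSIS

The following is our main result.

**Proposition 2.** *There is a universal constant $C$ such that, under Assumption 1 and from any initial state, Block-TSAC with horizon $T$ satisfies*

$$\mathrm{Reg}(T')\le C\omega\min\{T',S\sqrt T\}\qquad\text{for all }T'\le T.$$

*Restarting it with horizons $1,2,4,\dots$ gives $\mathrm{Reg}(T)\le C\omega\min\{T,S\sqrt T\}$ for all $T$ simultaneously.*

To see where the rate comes from, note that a block of size $L$ used for $n$ steps costs about $\omega L\sqrt n$. There are about $S/L$ such blocks, so together they cost about $\omega\sqrt{SLT}$. Summing over dyadic $L\le S$ gives $\omega S\sqrt T$. Price changes cost a further $O(\omega S^2)$ in each of the $K$ episodes.

## 5 A MATCHING LOWER BOUND

**Proposition 3.** *There is a universal $c>0$ with the following property. Fix capacities with $S\ge4$, at least one type on each side, $q^{\min}>0$ and $T\ge1$. There are two models with the same rewards such that every algorithm started at $0$ has, on at least one of them,*

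$$\mathrm{Reg}(T)\ge c\,\omega\min\{T,S\sqrt T\}.$$

*Both models satisfy the assumptions of [TSAC] with $\kappa\le7$.*

The models are nearly critical queues that differ only in a state-independent arrival rate. Their rewards take both signs, as [TSAC] permits. The result therefore does not conflict with the smaller bounds of Weber et al. (2024) for a more restrictive reward structure.

## 6 CONCLUSION AND FUTURE WORK

The minimax expected regret of admission control in a monotone two-sided queue is $\Theta(\omega\min\{T,S\sqrt T\})$. Neither additional types nor a wider range of rates increases it by more than a constant factor. Our constants are not optimized, and we make no empirical claims. High-probability guarantees and models with customer-server compatibility constraints are left for future work.

## REFERENCES

[TSAC] *Reinforcement Learning for Admission Control in Two-Sided Queueing Systems.* Manuscript.

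J. Anselmi, B. Gaujal, L.-S. Rebuffi. Reinforcement learning in a birth and death process: breaking the dependence on the state space. *NeurIPS*, 2022.

J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, T. Jaksch, R. Ortner. Near-optimal regret bounds for reinforcement learning. *NeurIPS*, 2008.

V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.

X. Chen, G. Hong, Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

A. Cohen, V. Subramanian, Y. Zhang. Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems*, 2024.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

M. Puterman. *Markov Decision Processes.* Wiley, 2005.

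S. Sinclair, S. Banerjee, C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*, 2019.

R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.

A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

L. Weber, A. Bušić, J. Zhu. Reinforcement learning and regret bounds for admission control. *ICML*, 2024.

G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026a.

G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026b.

Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

## A BEHAVIOR UNDER THE OPTIMAL POLICY

Call an event *receding* if it is of upward type and $s\ge s_*$, or of downward type and $s\le s_*$. By Assumption 1, receding events have total rate at most $q_*$ in every state. Every other event, unless rejected, reduces $|s-s_*|$ by one.

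**Lemma 1.** *We have $-1\le g^*\le1+2q_*$. For $1\le s\le\bar s$:*

*(a) if $d(s)\ge1$, then $g^*\le1+2\Lambda(s)$;*

*(b) if $d(s)\le-1$, then $g^*\le1+2(M(s)+\gamma(s))$.*

*Proof.* Equation (4) at $0$ gives $g^*\ge-1$. In stationarity, each edge is crossed equally often in both directions. Half of all moves are thus receding, so moves occur at rate at most $2q_*$. This gives $g^*\le1+2q_*$.

For (a), restrict the chain of $\pi^*$ to $[s,\bar s]$ by deleting downward moves from $s$. The deleted terms of (4) are non-positive. Averaging (4) under a stationary law of the restricted chain shows that its gain is at least $g^*$. Its upward rates are at most $\Lambda(s)$, so its gain is at most $1+2\Lambda(s)$.

For (b), $\pi^*$ admits no customer at $s-1$, so $[\underline s,s-1]$ is closed. The downward rates there are at most $M(s)+\gamma(s)$, and the same flow argument applies. ∎

Consequently, every algorithm satisfies

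$$\mathbb E_t[g^*\tau_t-R_t]\le\frac{g^*+1}{q(s_t)}+1\le3\omega.\tag{5}$$

### A.1 BOUNDS ON THE BIAS

As in Lemma 3 of [TSAC], we treat outward and inward drift separately. Here we track the geometric damping in each case to control increments.

*Proof of Proposition 1.* If $d(s)\le-1$, then (4) gives $g^*\ge-1+(M(s)+\gamma(s))(-1-d(s))$. Lemma 1(b) yields $d(s)\ge-3\omega$. If $d(1)\ge1$, then (4) at $0$ and Lemma 1(a) give

$$\Lambda(0)(d(1)-1)\le g^*+1\le2+2\Lambda(0),$$

so $d(1)\le3\omega$.

Put $u=d^+$. We claim that, for $1\le s\le\bar s$ and with rates evaluated at $s$,

$$|\Lambda u(s+1)-\gamma u(s)|\le2+3\Lambda+\gamma\le4\omega\max\{\Lambda,\gamma\}.\tag{6}$$

The upper bound on $\Lambda u(s+1)-\gamma u(s)$ is immediate if $u(s+1)<1$. Otherwise it follows from Lemma 1(a) at $s+1$ and (4), which give

$$1+2\Lambda\ge g^*\ge-1+\Lambda(u(s+1)-1)-\gamma(1+u(s)).$$

The lower bound is immediate if $u(s)<1$. Otherwise the server terms in (4) vanish, and it follows from

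$$-1\le g^*\le1+\Lambda(1+u(s+1))+\gamma(1-u(s)).$$

Now fix $s$ and let $\rho=\Lambda(s)/\gamma(s)$. This ratio is non-increasing on the positive states.

If $\rho\ge1$, then (6) gives $u(s'+1)\le u(s')/\rho+4\omega$ for $1\le s'\le s$. Since $u(1)\le4\omega$, summing a geometric series gives $(1-1/\rho)u(s)\le4\omega$. Together with (6), this yields $|u(s+1)-u(s)|\le8\omega$.

If $\rho<1$, then $u(s')\le\rho u(s'+1)+4\omega$ for $s\le s'\le\bar s$. Since $u(\bar s+1)=0$, we get $(1-\rho)u(s+1)\le4\omega$. Again (6) yields $|u(s+1)-u(s)|\le8\omega$.

Finally, $0\le u-d\le3\omega$, which gives the bound $11\omega$. ∎

## B FINDING AN OPTIMISTIC POLICY

### B.1 CALIBRATION

The first phase finds the time scale without an upper bound on the rates.

**Lemma 2.** *With probability at least $1-9/m$, we have $q_*\le\hat q\le16q_*$.*

*Proof.* The elapsed time is stochastically dominated by a sum of $m$ independent exponentials of rate $q_*$. By Chebyshev's inequality, it exceeds $2m/q_*$ with probability at most $1/m$.

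Since nothing is rejected, at least $(m-S)/2\ge m/4$ of the first $m$ events are receding. The number of receding events by time $m/(8q_*)$ is dominated by a Poisson variable of mean $m/8$. This variable reaches $m/4$ with probability at most $8/m$. ∎

Until the proof of Proposition 2, we assume $T\ge S^2$ and condition on a calibration with $q_*\le\hat q\le16q_*$. Unrestricted sums over $t$ run over $m<t\le T'$, and $k(t)$ is the episode of step $t$. We then have

$$g_0\ge g^*,\qquad-1\le g_k\le1+32q_*,\qquad\varepsilon\le32\omega q_*/K,\qquad K\le2\sqrt T/S.\tag{7}$$

### B.2 APPROXIMATE OPTIMISM

We perturb the optimal solution so that it has slack on every move. For $0<\alpha\le\omega$, let

$$g^\alpha=g^*-2q_*\alpha,\qquad h^\alpha(s)=h(s)-\alpha|s-s_*|.$$

Define $d^\alpha$ from $h^\alpha$ as before, with value $0$ beyond the capacities. Proposition 1 gives

$$d^\alpha(1)\le\Gamma,\qquad d^\alpha(s)\ge-\Gamma,\qquad|d^\alpha(s+1)-d^\alpha(s)|\le\Gamma.\tag{8}$$

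The *reference prices* of $[a,b]$ are $(d^\alpha(a),d^\alpha(b+1))$. Those of $\{0\}$ are $(-d^\alpha(-1),d^\alpha(1))$. Call a block *relevant* if it is $\{0\}$ or if $\underline x_I\le d^\alpha(a)\le9\Gamma L$.

By (8), $|d^\alpha|\le10\Gamma L$ on every edge touching a relevant block. If the block is also long, then $d\ge\Gamma L-\omega>1$ on $[a,b+1]$. In that case $\pi^*$ admits all customers and rejects all servers there, as the algorithm does.

Let $G_\alpha$ be the event that every completed stage of every relevant block satisfies (2) at $g^\alpha$ and the reference prices.

**Lemma 3.**

$$\mathbb P(G_\alpha^c)\le\sum_I\sum_{j:\,n_j\le T}\frac{Ln_j}{ST}\exp\left(-\frac{\alpha\beta_{I,j}}{8J^2}\right).$$

*Proof.* Fix a relevant block and a stage, and drop their indices. For a recorded step at state $s$, let $Y_t$ be the event reward plus the change in $h^\alpha$ that $\pi^*$ would produce on the observed event. Then $|Y_t|\le J$, and $Y_t=0$ unless $\pi^*$ would move. Put $\xi_t=(r^h(s)-g^\alpha)\tau_t+Y_t$.

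For a singleton, the score at $g^\alpha$ and the reference prices is at least $\xi_t$. For a long block, $\xi_t$ is this score plus the change in $h^\alpha$ on moves within the block. Those changes telescope within each episode, to a total of absolute value at most $JL$. A violation of (2) therefore implies $\sum\xi_t<-\beta$.

Let $v(s)$ be the rate of moves under $\pi^*$. By (4) and the bound on receding events,

$$r^h(s)-g^\alpha+q(s)\mathbb E_tY_t\ge2q_*\alpha+\alpha(v(s)-2q_*)=\alpha v(s).$$

Set

$$\theta=\min\{J,\beta/(2n)\},\qquad \zeta=\frac{\alpha+\theta}{4J^2},\qquad Y_t'=Y_t+\theta\,\mathbf 1\{\pi^*\text{ would move}\}.$$

Then $|Y_t'|\le2J$ and $\zeta|Y_t'|\le1$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain

$$0<q(s)\mathbb E_te^{-\zeta Y_t'}\le q(s)-\zeta q(s)\mathbb E_tY_t'+4\zeta^2J^2v(s)\le q(s)+\zeta(r^h(s)-g^\alpha).$$

The duration is conditionally independent of the event type, and

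$$\mathbb E_te^{-\zeta(r^h(s)-g^\alpha)\tau_t}=\frac{q(s)}{q(s)+\zeta(r^h(s)-g^\alpha)}.$$

Thus $\xi_t'=\xi_t+Y_t'-Y_t$ satisfies $\mathbb E_te^{-\zeta\xi_t'}\le1$. Membership of a step in the stage is known before the step, so $\exp(-\zeta\sum\xi_t')$ is a supermartingale.

Every step on which $\pi^*$ would move is counted. Hence $\sum\xi_t<-\beta$ implies $\sum\xi'_t<-\beta+\theta n\le-\beta/2$. By Markov's inequality, this has probability at most $\exp(-(\alpha+\theta)\beta/(8J^2))$. Since $\theta\beta/(8J^2)\ge\ell$, a union bound finishes the proof. ∎

Call an alarm *false* if $d\ge1$ at every state of its block.

**Lemma 4.** *Given the past at the start of an episode with target $g\le g^*$, the probability of a false alarm in it is at most $1/2$. On $G_\alpha$, an episode with $g\le g^\alpha$ and no false alarm does not fail.*

*Proof.* If $d\ge1$ throughout a long block, Lemma 1(a) gives $g-1\le2\Lambda(s)$ there. While the state is in that active block, $\exp((g-1)\Theta/4-V)$ grows at relative rate at most $\Lambda(s)/2$. It is multiplied by $e^{-1}$ at rate at least $\Lambda(s)$. Since $1/2<1-e^{-1}$, it is a supermartingale, and it reaches $2S$ with probability at most $1/(2S)$. Summing over long blocks proves the first claim.

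For the second, we show that $x_I\ge d^\alpha(a)$ remains true for every active $I\ne\{0\}$. It holds initially by (8). While it holds, (8) gives $d^\alpha(b+1)\le10\Gamma L$, and hence $y_I\ge d^\alpha(b+1)$.

Suppose $d^\alpha(a)\ge\underline x_I$. Then $I$ is relevant and, by monotonicity of the scores, passes at $(g,d^\alpha(a),y_I)$. The update keeps $x_I\ge d^\alpha(a)$ and causes no split or failure. Any alarm of this block would be false.

Suppose instead that $d^\alpha(a)<\underline x_I$. Then $I$ is long by (8), and any allowed price preserves the invariant. Also $d^\alpha\le3\Gamma L$ throughout $I$. Each child has size at least $L/3$, so splitting preserves the invariant too.

Finally, the invariant on both sides and monotonicity show that $\{0\}$ passes. ∎

These lemmas bound the cost of using targets below the optimal gain.

**Lemma 5.** $\ \mathbb E\sum_t(g^*-g_{k(t)})\tau_t\le C\omega S\sqrt T.$

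*Proof.* Let $k_*$ be the first index with $g_{k_*}\le g^*$, and let $\bar k$ be the last episode begun. For $i\ge1$ with $k_*+2i\le K$, put $\alpha_i=i\varepsilon/(2q_*)$. Then $\alpha_i\le(g^*+1)/(2q_*)\le\omega$.

If $\bar k\ge k_*+2i$, the episodes $k_*+i,\dots,k_*+2i-1$ all fail. Their targets are at most $g^{\alpha_i}$, so Lemma 4 gives

$$\mathbb P(\bar k\ge k_*+2i)\le\mathbb P(G_{\alpha_i}^c)+2^{-i}.$$

Since $(g^*-g_{\bar k})^+\le\varepsilon(1+(\bar k-k_*)^+)$, it follows that

$$\mathbb E(g^*-g_{\bar k})^+\le4\varepsilon+2\varepsilon\sum_i\mathbb P(G_{\alpha_i}^c).$$

Apply Lemma 3 together with $\sum_{i\ge1}e^{-iz}\le1/z$ and $\beta_{I,j}\ge8J\sqrt{n_j}$. By (1) and (7),

$$\frac{\mathbb E(g^*-g_{\bar k})^+}{q_*}\le\frac{4\varepsilon}{q_*}+4\sum_I\sum_{j:\,n_j\le T}\frac{JL\sqrt{n_j}}{ST}\le\frac{C\omega S}{\sqrt T}.$$

The claim follows because $k(t)$ is known before step $t$, $\mathbb E_t\tau_t\le1/q_*$, and $g_{k(t)}\ge g_{\bar k}$. ∎

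## C REGRET ANALYSIS

It remains to show that the algorithm nearly earns its targets. For a long block, let $z_I=\min_{s\in I}(\Lambda(s)+\gamma(s))$. A step recorded for it in episode $k$ is *slow* if $g_k>1+16z_I$. All other recorded steps, including those of singletons, are *regular*.

Let $\mathcal B_I$ be the box of triples $(g,x,y)$ with $-1\le g\le g_0$ and $|x|,|y|\le10\Gamma L$. For long blocks we also require $g\le1+16z_I$. The parameters of every regular step lie in this box.

### C.1 REGULAR STEPS

We first solve a Poisson equation inside each long block. No assumption is made that the block's action is optimal.

**Lemma 6.** *Let $I$ be long and $(g,x,y)\in\mathcal B_I$. There are numbers $F_I$ and $\psi(s)$, for $a<s\le b$, that are affine in $(g,x,y)$ and have the following properties.*

*(a) Put $\phi(s)=\sum_{a<s'\le\min(s,b)}\psi(s')$ and $\tilde\delta_t=\delta_t+\phi(s_{t+1})-\phi(s_t)$. Every step recorded for $I$ satisfies $\mathbb E_t[\tilde\delta_t-F_Ic_t]=0$.*

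*(b) The coefficients of $x$ and $y$ in $\psi(s)$ lie in $[0,1]$, and $|\psi(s)|\le C\omega L$.*

*(c) $F_I=\bar f(g)+w_+y-w_-x$, where $|\bar f(g)|\le17\omega$. The numbers $w_\pm\in(0,1]$ depend only on $I$, and $\min\{w_-,w_+\}\le1/L$.*

*Proof.* Define $w(a),\dots,w(b+1)>0$ by $w(s+1)/w(s)=\Lambda(s)/\gamma(s)$. Normalize so that $p(s)=w(s)+w(s+1)$ sums to one over $I$. By Assumption 1, $w$ is log-concave and hence unimodal. Put $w_-=w(a)$ and $w_+=w(b+1)$. Every $w(s)$ is at least $\min\{w_-,w_+\}$, so this minimum is at most $1/L$.

Let

$$f(s)=\frac{r^h(s)-g+\sum_i\lambda_i(s)r_i^c(s)+\gamma(s)r^a(s)}{\Lambda(s)+\gamma(s)},\qquad\bar f=\sum_{s\in I}p(s)f(s).$$

Then $|f|\le17\omega$. Define $F_I$ by (c). With the boundary values $\psi(a)=x$ and $\psi(b+1)=y$, property (a) is equivalent to

$$w(s+1)\psi(s+1)-w(s)\psi(s)=p(s)(F_I-f(s)),\qquad s\in I.$$

Writing $P_s=\sum_{a\le s'<s}p(s')$, these equations are solved by

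$$w(s)\psi(s)=w_-(1-P_s)x+w_+P_sy+\sum_{a\le s'<s}p(s')(\bar f-f(s')).\tag{9}$$

Log-concavity gives $w(a)p(s+i)\le w(s)p(a+i)$ for $0\le i\le b-s$. Summing over $i$ yields $w_-(1-P_s)\le w(s)$. Symmetrically, $w_+P_s\le w(s)$.

The last sum in (9) has absolute value at most $34\omega\min\{P_s,1-P_s\}$. By unimodality, $w$ is at most $w(s)$ on one entire side of $s$. Thus $\min\{P_s,1-P_s\}\le2Lw(s)$, which proves (b). ∎

For singletons, put $\phi=0$, $\tilde\delta_t=\delta_t$ and $F_I(g,x,y)=\mathbb E_t\delta_t(g,x,y)$. Property (a) and the bound $|F_I|\le C\omega L$ then hold for every block. Define the uniform error of a stage by

$$\mathcal E_{I,j}=\sup_{\mathcal B_I}\Big|\sum_{t\in\text{stage }j}(\tilde\delta_t-F_Ic_t)\Big|.$$

**Lemma 7.** *Summing over completed stages,*

$$\mathbb E\sum_{I,j}(\beta_{I,j}+\mathcal E_{I,j})\le C\omega S\sqrt T.$$

*Proof.* Stage $0$ opens at the start, and stage $j+1$ opens when stage $j$ is completed. We first show that, given the history when stage $j$ opens, $\mathcal E_{I,j}$ has expectation at most $C\omega L\sqrt{n_j}$.

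For a long block and fixed parameters, the sum is a martingale. Its increment is $(r^h(s)-g)\tau_t$ plus a term bounded by $C\omega Lc_t$. On $\mathcal B_I$,

$$\frac{|r^h(s)-g|}{q(s)}\le16\omega\,\frac{\Lambda(s)+\gamma(s)}{q(s)}=16\omega\,\mathbb E_tc_t.$$

The conditional second moment of an increment is therefore at most $C\omega^2L^2\mathbb E_tc_t$. The second moment of the sum is at most $C\omega^2L^2n_j$. The sum is affine in the parameters, so the supremum is attained at one of the eight vertices of $\mathcal B_I$. This gives the claim for long blocks.

For a singleton, use

$$(r+y)^+=\int_{-10\Gamma}^y\mathbf 1\{r+z>0\}\,dz,\qquad(r-x)^+=\int_x^{10\Gamma}\mathbf 1\{r>z\}\,dz.$$

The supremum of each centered arrival term is then at most an integral, over $[-10\Gamma,10\Gamma]$, of absolute centered counts. Each such count has expected absolute value at most $\sqrt{n_j}$, whatever the number of types. The abandonment and time terms are fixed centered sums times bounded coefficients. They contribute $C\omega\sqrt{n_j}$, since $|r^h(s)-g|/q(s)\le32\omega$ by (7).

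Summing over opened stages and using $\beta_{I,j}\ge\omega L\sqrt{n_j}$ gives

$$\mathbb E\sum_j\mathcal E_{I,j}\le C\omega L+C\,\mathbb E\sum_{j\text{ completed}}\beta_{I,j}.$$

Let $V_I$ be the total number of counted steps of $I$. Since $\sqrt{1+\log z}\le Cz^{1/8}$ for $z\ge1$, and $S\le\sqrt T$,

$$\sum_{j\text{ completed}}\beta_{I,j}\le C\omega L\left[(ST/L)^{1/8}V_I^{3/8}+\log^2(2T)\right].$$

At most $2S/2^p$ blocks have size in $[2^p,2^{p+1})$, and their $V_I$ sum to at most $T$. By Hölder's inequality, their first terms total at most $C\omega S^{3/4}2^{p/4}\sqrt T$. The sum over $2^p\le S$ is at most $C\omega S\sqrt T$. By (1), the remaining terms total at most $C\omega S\log^3(2T)\le C\omega S\sqrt T$. ∎

From now on, scores written without arguments are evaluated at the target and prices in force at their step.

**Lemma 8.** $\ \mathbb E\sum_{t\text{ regular}}(-\tilde\delta_t)\le C\omega S\sqrt T.$

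*Proof.* The parameters are known before each step. By Lemma 6(a), it suffices to bound the expected sum of $-F_I$ over regular counted steps. Stage $0$ of a block contributes at most $C\omega L$.

At a regular step of stage $j+1$, the current parameters satisfy (2) for stage $j$. At these fixed parameters, the increments of $\phi$ over stage $j$ telescope within each episode. Their total has absolute value at most $C\omega L^2K_{I,j}$. Hence, for a universal $C_1\ge1$,

$$-n_jF_I\le C_1(A_j+\omega L^2),\qquad A_j=\beta_{I,j}+\mathcal E_{I,j}+\omega L^2(K_{I,j}-1).\tag{10}$$

If $n_j\ge L^2$, as always holds for singletons, then $\omega L^2\le A_j$, so $-n_jF_I\le CA_j$.

Suppose $n_j<L^2$. Then $\omega n_j\le A_j$, and there are two cases.

- If $n_jw_-\le C_1L$, use Lemma 6(c) with $y_I\ge-\Gamma$ and $x_I\le9\Gamma L$. This gives $-n_jF_I\le CA_j+9\Gamma Ln_jw_-$. Over all such $j$, the last terms form a geometric series with sum at most $C\omega L^2$.
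- If $n_jw_->C_1L$, then $w_->1/L$, so $w_+\le1/L$. Since $x_I\ge2\Gamma L$, Lemma 6(c) gives $-n_jF_I\ge2C_1\omega L^2-CA_j$. Using this to bound $C_1\omega L^2$ in (10) yields $-n_jF_I\le CA_j$.

Stage $j+1$ has at most $2n_j$ counted steps. Since stages are consecutive in time, $\sum_j(K_{I,j}-1)\le K$. The contribution of $I$ is therefore at most

$$C\sum_{j\text{ completed}}(\beta_{I,j}+\mathcal E_{I,j})+C\omega KL^2.$$

Sum over blocks using Lemma 7, (1) and (7). ∎

### C.2 SLOW STEPS

The alarm keeps slow steps rare, however widely the rates vary.

**Lemma 9.** $\ \mathbb E\sum_{t\text{ slow}}(-\delta_t)\le C\omega KS^2.$

*Proof.* Fix a long block and an episode with target $g>1+16z_I$. Let $\Theta$ and $V$ be the final values of the quantities in (3), or zero if the block is never active.

Let $s_I\in I$ attain $z_I$. Customer arrivals at states $s\ge s_I$ and abandonments at states $s\le s_I$ together have rate at most $z_I$ in each state of $I$. Each increases the distance from $s_I$ to the projection of the state onto $I$ by at most one. Every other counted step decreases that distance by one. Therefore

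$$\mathbb EV\le L+2z_I\mathbb E\Theta\le L+\tfrac18\,\mathbb E[(g-1)\Theta].$$

At an alarm, (3) holds with equality. The block stays active only for the rest of that step, whose expected duration is at most $1/q_*$ by memorylessness. Since $g-1\le32q_*$,

$$\mathbb E[(g-1)\Theta]\le4\,\mathbb EV+4\log(2S)+32.$$

Combining the two inequalities bounds both $\mathbb EV$ and $\mathbb E[(g-1)\Theta]$ by $C(L+\log(2S))$.

Now $-\delta_t\le(g+1)\tau_t+Jc_t$, and $g+1\le\omega(g-1)$ because $g-1>16q^{\min}$. The expected contribution of this block and episode is thus at most $C\omega L(L+\log(2S))$. Sum over blocks using (1), and then over episodes. ∎

### C.3 TOTAL REGRET

The prices in the scores are transfers between neighboring blocks. They cancel up to the cost of changing them.

**Lemma 10.** *On every sample path,*

$$\sum_t(g_{k(t)}\tau_t-R_t)\le C\omega KS^2-\sum_{t\text{ regular}}\tilde\delta_t-\sum_{t\text{ slow}}\delta_t.$$

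*Proof.* Fix an episode $k<K$. For an active block on the positive side, let

$$H_{I,t}(s)=x_I\mathbf 1\{s\ge a\}+\phi(s),$$

using the parameters of step $t$. Take $\phi=0$ if $I$ is long and $g_k>1+16z_I$. Mirror this definition on the negative side. Put $H_{I,t}=0$ for inactive blocks and for $\{0\}$, and let $H_t=\sum_IH_{I,t}$.

An inward exit from $I$ changes $H_t$ by $-x_I$. An outward exit changes it by $x_{I'}\ge y_I$. A move from $0$ to $-1$ changes it by at least $-x_{\{0\}}$. By the action rule, a regular step therefore satisfies

$$R_t-g_k\tau_t+H_t(s_{t+1})-H_t(s_t)\ge\tilde\delta_t.$$

A slow step satisfies the same inequality with $\delta_t$ on the right.

Within the episode, each block is active during at most one interval of time. For $I\ne\{0\}$, both $x_I$ and $y_I$ are non-increasing on that interval and have range $O(\omega L)$. By Lemma 6(b), the total variation of $t\mapsto H_{I,t}$ in the supremum norm is at most $C\omega L^2$, including activation and removal. Summation by parts and (1) now bound the episode's sum of $H_t(s_{t+1})-H_t(s_t)$ by $C\omega S^2$.

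In episode $K$, the target is $-1$ and at most $S$ abandonments occur, so that episode contributes at most $S$. ∎

*Proof of Proposition 2.* Inequality (5) gives $\mathrm{Reg}(T')\le3\omega T'$, which also settles the case $T<S^2$.

Let $T\ge S^2$. By (5) and Lemma 2, the calibration steps and the event of unsuccessful calibration contribute at most $3\omega m+27\omega T/m\le C\omega\sqrt T$. After a successful calibration, write

$$g^*\tau_t-R_t=(g^*-g_{k(t)})\tau_t+(g_{k(t)}\tau_t-R_t).$$

Lemma 5 bounds the expected sum of the first terms by $C\omega S\sqrt T$. Lemmas 8–10 give the same bound for the second terms, since $KS^2\le2S\sqrt T$.

The bound holds from any initial state and for truncated runs. Under restarts, the regret is therefore at most $\sum_{2^i\le T}C\omega S2^{i/2}\le C\omega S\sqrt T$, and (5) still applies. ∎

## D PROOF OF THE LOWER BOUND

We use the two-point method (Tsybakov, 2009, Chapter 2).

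*Proof of Proposition 3.* By symmetry, assume $n=\bar s\ge-\underline s$, so that $n\ge2$ and $n\ge S/3$. Put

$$\nu=2q^{\min},\qquad\chi=1+1/\nu\ge\omega/2,\qquad\epsilon=\frac1{40\max\{n,\sqrt T\}}.$$

In the two models, labeled $+$ and $-$, let $\Lambda\equiv\nu(1\pm\epsilon)$ and $M\equiv\nu$, divided equally among types. Let $\gamma=\nu$ in positive states and $\eta=\nu$ in negative states. These rates satisfy the assumptions of [TSAC] with $\kappa\le7$.

Let $D(s)=\min\{s,n-s\}$ for $0\le s\le n$ and $D(s)=0$ for $s<0$. Its maximum is $\bar D=\lfloor n/2\rfloor$. For $s\ge1$, set

$$r^h(s)=r^a(s)=D(s-1)-D(s)\in[-1,1].$$

All other rewards are zero.

Define $H(s)=\chi\sum_{0\le s'<s}D(s')$, so that $H\ge0=H(0)$. At a state $s\ge1$, consider the reward rate plus the drift of $H$. Holding and abandonment contribute

$$(1+\nu)(D(s-1)-D(s))-\nu\chi D(s-1)=-\nu\chi D(s).$$

Customers contribute at most $\nu(1\pm\epsilon)\chi D(s)$, and servers at most zero. At states $s\le0$, all contributions vanish. Thus, under any action,

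$$\mathbb E_t[R_t+H(s_{t+1})-H(s_t)]\le\pm\frac{\epsilon\nu\chi D(s_t)}{q(s_t)}.\tag{11}$$

Equality holds when all customers are admitted and all servers rejected.

In model $+$, that policy has stationary law proportional to $(1+\epsilon)^s$ on $[0,n]$. Each of these states has mass at least $1/(e(n+1))$. Since $\sum_sD(s)=\bar D\lceil n/2\rceil\ge\bar D(n+1)/3$, we obtain $g^*_+\ge\epsilon\nu\chi\bar D/9$. In model $-$, rejecting everything shows that $g^*_-\ge0$.

Put $B=\epsilon\chi\bar DT$ and $X=\sum_{t\le T}D(s_t)/(\bar DT)\in[0,1]$. We have $q\le4\nu$ everywhere and $q=(3\pm\epsilon)\nu$ in positive states. Summing (11) gives

$$\mathrm{Reg}_+(T)\ge\frac B{36}-\frac B3\,\mathbb E_+X,\qquad\mathrm{Reg}_-(T)\ge\frac B3\,\mathbb E_-X.$$

Given the past, the relative entropy of one step under model $-$ with respect to model $+$ is

$$\frac{\Lambda_-\log(\Lambda_-/\Lambda_+)-\Lambda_-+\Lambda_+}{q_-(s)}\le\frac{(\Lambda_+-\Lambda_-)^2}{q_-(s)\Lambda_+}\le4\epsilon^2.$$

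By the chain rule and Pinsker's inequality, $|\mathbb E_+X-\mathbb E_-X|\le\sqrt{2\epsilon^2T}<1/24$. The two regrets therefore sum to at least $B/72$. Finally, $\bar D\ge n/3$ gives

$$B\ge\frac{\omega}{240}\min\{T,n\sqrt T\}\ge\frac{\omega}{720}\min\{T,S\sqrt T\}.\qquad∎$$
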